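# The Price of Unweighted Least Squares in Linear Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear cascading bandit, a learner uses $d$-dimensional features and click feedback to choose a list of $K$ items in each of $n$ rounds. Vial, Sanghavi, Shakkottai and Srikant (2022) used variance-weighted regression to lower the regret from $\tilde O(d\sqrt{nK})$ to $\tilde O(\sqrt{nd(d+K)})$. We show that for long lists ($K\ge d$), the latter is exactly the best rate that optimistic ranking can achieve *without* weights. Our main result is an $\Omega(\sqrt{ndK})$ lower bound for every policy that prefers items with a larger unweighted ridge prediction and a larger confidence width. It holds for every regularizer and every such ranking rule, even one that knows the true parameter. We match it up to one logarithm with a bonus that uses no variance estimate. We also prove the same lower bound for `CascadeWOFUL`, the algorithm of Vial et al., so the leading term of their guarantee is tight.

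## 1 Introduction

A user who is shown a ranked list often reads from the top and stops at the first appealing entry. Cascading bandits (Kveton et al., 2015; Combes et al., 2015) ask a learner to find the best list of $K$ items from $n$ such interactions. In the linear version (Zong et al., 2016), each attraction probability is an unknown linear function of $d$ known features.

The first algorithms for this problem added an exploration bonus to an ordinary ridge regression. The best known guarantee of this kind is $\tilde O(d\sqrt{nK})$. Vial et al. (2022) observed that hard instances have small attraction probabilities, and hence small variances. Their algorithm `CascadeWOFUL` weights each observation by the inverse of an estimated variance, and has regret $\tilde O(\sqrt{nd(d+K)})$ for large $n$.

When $K\le d$, this is the familiar linear bandit rate $d\sqrt n$. When $K\ge d$, it is $\sqrt{ndK}$, and two questions arise. *Is this term real, or an artifact of the analysis? And how much of the improvement requires weights, as opposed to a better bonus?* We answer both (see Table 1).

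**Table 1.** Regret bounds for linear cascading bandits. The lower bounds assume $C\le d\le K$ and $n\ge K^C$ for an absolute constant $C$.

| Paper | Regression | Upper bound | Lower bound |
|---|---|---|---|
| Zong et al. (2016) | unweighted | $\tilde O(dK\sqrt n)$ | none |
| Li and Zhang (2018); Liu et al. (2023) | unweighted | $\tilde O(d\sqrt{nK})$ | none |
| Vial et al. (2022) | `CascadeWOFUL` | $\tilde O(\sqrt{nd(d+K)})$, large $n$ | none |
| Liu et al. (2023); see Prop. 4 | weighted | $\tilde O(d\sqrt n)$ | none |
| This paper | unweighted | $\tilde O(\sqrt{nd(d+K)})$, all $n$ (Thm 2) | $\Omega(\sqrt{ndK})$, all monotone policies (Thm 1) |
| This paper | `CascadeWOFUL` | – | $\Omega(\sqrt{ndK})$ (Thm 3) |

### 1.1 Main contributions

**Unweighted case.** Call a policy *monotone* if it never lists an item while omitting another that has both a larger prediction and a larger width. Theorem 1 shows that every monotone policy based on unweighted ridge regression has regret $\Omega(\sqrt{ndK})$. Theorem 2 gives such a policy with regret at most $10\sqrt{nd(d+K)}\log(1+nK)$. This improves the best unweighted bound by a factor of order $\sqrt{\min\{d,K\}}$.

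**Weighted case.** Theorem 3 shows that `CascadeWOFUL` also has regret $\Omega(\sqrt{ndK})$, however its Bernstein radius is tuned.

**Discussion.** In the worst case, the weights of `CascadeWOFUL` therefore gain nothing over a well-chosen bonus, up to logarithms. Yet no monotone choice of bonus goes further. Weights combined with a small regularizer do: they give $\tilde O(d\sqrt n)$. So unweighted regression costs a factor of at least $\sqrt{K/d}$, up to logarithms.

### 1.2 Why can't a better bonus replace the weights?

On hard instances, the attraction probabilities in the best list sum to $O(1)$. Most items then have variance $O(1/K)$, but a few can be much noisier. We show that the squared self-normalized error of unweighted regression is about $d/K+1$, where the $1$ comes from those few items. A bonus calibrated to this error costs $\sqrt{d/K+1}\cdot\sqrt{dnK}=\sqrt{nd(d+K)}$ over $nK$ observations.

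One might hope to ignore the $1$, since it comes from low-dimensional, centered noise. The obstacle is that a monotone policy turns this noise into bias.

Suppose the low-mean items fall into about $d$ groups, each with its own coordinate. Suppose each item also has a small component in the coordinates of the noisy items. The policy favors items whose small component points along the current estimation error. These items receive fewer clicks than predicted, and least squares responds by lowering the prediction for each group by about $1/\sqrt{Kt}$.

An item whose feature is the normalized sum of the group directions then inherits a bias of about $-\sqrt{d/(Kt)}$, without being any wider. It can hide an advantage of order $\sqrt{d/(nK)}$, and missing that advantage in $nK$ slots costs $\sqrt{ndK}$.

## 2 Preliminaries

An instance consists of $L\ge K$ items, features $\phi(e)\in\mathbb R^d$ and a parameter $\theta$. We require $\|\phi(e)\|\le1$, $\|\theta\|\le1$ and $w(e)=\langle\phi(e),\theta\rangle\in[0,1]$.

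In round $t$, the learner chooses an ordered list $A_t$ of $K$ distinct items. Independent attractions $y_t(e)\sim\mathrm{Bernoulli}(w(e))$ are then drawn. The learner sees $y_t(e)$ for $e\in O_t$, the prefix of $A_t$ that ends at the first attractive item (all of $A_t$ if there is none). Let $f(A,w)=1-\prod_{e\in A}(1-w(e))$, and let $A^*$ consist of $K$ items with the largest means. The regret is
$$R(n)=\mathbb E[\mathbf R],\qquad \mathbf R=\sum_{t=1}^n\big(f(A^*,w)-f(A_t,w)\big).$$

Fix a regularizer $\lambda>0$ and weights $\omega_s(e)>0$ determined before round $s$. At *time* $t$, meaning after $t$ rounds, set
$$\Lambda_t=\lambda I+\sum_{s\le t}\sum_{e\in O_s}\omega_s(e)\phi(e)\phi(e)^\top,\qquad \hat\theta_t=\Lambda_t^{-1}\sum_{s\le t}\sum_{e\in O_s}\omega_s(e)\phi(e)y_s(e).$$
The *prediction* and *width* of $e$ are $\hat w_t(e)=\langle\phi(e),\hat\theta_t\rangle$ and $b_t(e)=\|\phi(e)\|_{\Lambda_t^{-1}}$. The estimator is *unweighted* if $\omega\equiv1$.

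**Definition.** Item $e'$ *dominates* $e$ at time $t$ if $\hat w_t(e')>\hat w_t(e)$ and $b_t(e')>b_t(e)$. A policy is *monotone* for the estimator if, for all $t$, every item that dominates a member of $A_{t+1}$ at time $t$ also belongs to $A_{t+1}$.

Subject to this condition, the list and its order may depend arbitrarily on the past, on private randomness, and even on $\theta$.

## 3 Results for the unweighted case

We begin with the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $C\le d\le K$, $n\ge K^C$ and $\lambda>0$. There is an instance with $L\le K^C$ items on which every policy that is monotone for the unweighted estimator with regularizer $\lambda$ has*
$$R(n)\ge c\sqrt{ndK}.$$

**Remark 1.** Ranking by an index $I_t(\hat w,b)$ is monotone whenever $I_t$ is strictly increasing in $\hat w$ and nondecreasing in $b$. The function $I_t$ may be chosen adaptively. This covers:

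- greedy ranking;
- `CascadeLinUCB` (Zong et al., 2016) with any radius and variance parameter, if ties caused by clipping are resolved by the unclipped index;
- Bernstein-type indices such as $\hat w+\alpha\sqrt{\hat w_+}\,b+\gamma b^2$.

The last example shows that putting the variance in the bonus does not help.

**Remark 2.** Theorem 1 concerns a class of policies and is not a minimax bound. Thompson sampling and phased elimination need not be monotone. The constant $C$ is large and has not been optimized.

The bound is attained by the squared-width index of Hung et al. (2021).

**Theorem 2.** *Use the unweighted estimator with $\lambda=1$. Let $A_{t+1}$ consist of $K$ items with the largest values of $\hat w_t(e)+\gamma b_t(e)^2$, in any order, where $\gamma=\sqrt{n(d+K)/d}$. Then for all $n,d,K$ and every instance,*
$$R(n)\le10\sqrt{nd(d+K)}\,\log(1+nK).$$

In the regime of Theorem 1, the optimal worst-case regret of unweighted monotone policies is thus $\tilde\Theta(\sqrt{ndK})$.

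**Remark 3.** Theorem 4 of Vial et al. (2022) contains the additional term $n^{1/6}d^{7/6}(d+K)^{1/2}K^{1/3}$. Theorem 2 has no such term.

## 4 Results for the weighted case

**Existing algorithm.** Let $\hat w^H,b^H$ come from the unweighted estimator with regularizer $1$. `CascadeWOFUL` (Vial et al., 2022, Algorithm 2) uses
$$\lambda=K,\qquad \omega_{t+1}(e)=1/\max\{\hat w_t^H(e)+\alpha_{t,H}b_t^H(e),\,1/K\},$$
and ranks by $\hat w_t+\alpha_{t,B}b_t$. The prescribed $\alpha_{t,H}$ is $O(\sqrt{d\log(nK)})$.

**Theorem 3.** *Let $C\le d\le K$ and $n\ge K^C$. There is an instance on which `CascadeWOFUL` has $R(n)\ge c\sqrt{ndK}$ for all choices of $\alpha_{t,B}\ge0$ and $\alpha_{t,H}\in[0,n^{1/8}]$.*

**Limitations.** The proof exploits the fact that no weight exceeds the regularizer. Removing this restriction removes the polynomial dependence on $K$.

**Proposition 4.** *Let $\ell=\log(1+nK)$, $\lambda=1$, $U_t=\hat w_t+8\sqrt{d\ell}\,b_t$ and $\omega_{t+1}(e)=1/\max\{U_t(e),1/K\}$. Ranking by $U_t$ gives $R(n)=O(d\ell\sqrt n)$ on every instance.*

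We do not claim this rate as new: Liu et al. (2023) report it for another weighted algorithm. We include a short proof so that the separation can be checked for every $K$ under one normalization.

## 5 Overview of the analysis

**Theorem 2 proof.** The squared-width index differs from a valid upper confidence bound by a shift common to all items. It therefore adapts to the estimation error without knowing it. The expected squared error is bounded by a sum of variances weighted by leverage scores, and one item can accumulate only logarithmic leverage. This gives the factor $1+d/K$.

**Theorem 3 proof.** Regularization shrinks one coordinate of $\hat\theta_t$ and makes the predictions of the optimal low-mean items negative. Worthless items spread over $d-2$ other coordinates stay wider and dominate them. This also proves Theorem 1 for $\lambda\ge1$.

**Theorem 1 proof.** For $\lambda<1$ we use the mechanism of Section 1.2, with two further devices.

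First, a policy could avoid the bias by choosing items for their width. We therefore give the items slightly wider versions with slightly smaller means. A choice that is not aligned with the noise is then dominated, unless the policy pays heavily in regret.

Second, a policy could neglect most groups. We add an *anchor* item for each group, which any low-regret policy must nearly always list. The anchors keep the widths comparable, and overused groups become dominated.

## 6 Conclusion

For long lists, $\sqrt{ndK}$ is the worst-case rate of both `CascadeWOFUL` and the best monotone policy based on unweighted least squares, up to logarithms. It remains to close the logarithmic gap, and to decide whether Thompson sampling around the unweighted estimate faces the same barrier.

## A Details on related work

**Lower bounds.** The closest result is Theorem 3 of Vial et al. (2022), which shows that tabular `CascadeUCB1` suffers $\Omega(\sqrt{nLK})$ regret. It concerns one bonus, which explores too much, whereas Theorem 1 must handle all monotone rules at once.

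Ben Yahmed et al. (2026) give an instance on which LinUCB has linear regret if its radius is below a multiple of $\sqrt\lambda$. Appendix D uses the same source of error, regularization bias.

Negative bias from adaptive sampling is well known (Nie et al., 2018). Hamidi and Bayati (2020) accumulate such bias across coordinates to defeat linear Thompson sampling, and Lattimore (2023) proves estimation lower bounds for adaptive designs. Appendix E shares the idea of accumulating bias. Its contribution is a fixed item set on which every low-regret monotone policy must generate the bias itself.

**Upper bounds.** The squared-width index, and completing the square to analyze it, come from Hung et al. (2021). Lemma 2 collects standard facts (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Weights that shrink with the width, as in Proposition 4, appear in Zhou and Gu (2022).

Notation introduced in Appendices D and E is local to each.

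## B General regret decomposition

Write $W=\sum_{e\in A^*}w(e)$.

**Lemma 1.** *Suppose $w(e)-\epsilon\le U(e)\le w(e)+\delta(e)$ for all $e$, with $\epsilon,\delta(e)\ge0$. Let $A$ list $K$ items with the largest $U$, and let $O$ be its examined prefix. Then*
$$f(A^*,w)-f(A,w)\le\frac{6K\epsilon}{1+W}+\mathbb E\min\Big\{1,\sum_{e\in O}\delta(e)\Big\}.$$

*Proof.* Clip $U$ to $[0,1]$ and replace $\delta$ by $\min\{\delta,1-w\}$. Then
$$f(A^*,(w-\epsilon)_+)\le f(A^*,U)\le f(A,U)\le f(A,w+\delta).$$
Telescoping gives $f(A^*,w)-f(A^*,(w-\epsilon)_+)\le K\epsilon\exp(1+K\epsilon-W)$. If $K\epsilon\le(1+W)/2$, this is at most $6K\epsilon/(1+W)$. Otherwise that bound exceeds $1$ and holds trivially.

Next, index the items of $A$ by position. Telescoping again,
$$f(A,w+\delta)-f(A,w)\le\sum_k\delta_k\prod_{i<k}(1-w_i)(1-\delta_i)=\mathbb E\Big[1-\prod_{e\in O}(1-\delta(e))\Big].$$
The last quantity is at most the expectation in the statement. ∎

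**Lemma 2.** *Let $\lambda=1$ and $\rho_t=\|\hat\theta_t-\theta\|_{\Lambda_t}$. Then $\rho_0\le1$, $|\hat w_t-w|\le\rho_tb_t$, and*
$$\sum_{t<n}\min\Big\{1,\sum_{e\in O_{t+1}}\omega_{t+1}(e)b_t(e)^2\Big\}\le2\log\det\Lambda_n.\tag{1}$$
*Now insert the observations one at a time, in the order examined. For the next one, let $x=\sqrt\omega\,\phi(e)$, $\varepsilon=\sqrt\omega\,(y-w(e))$, $g=\|x\|_{\Lambda^{-1}}^2$ and $p=\langle x,\hat\theta-\theta\rangle$, using the current $\Lambda$ and $\hat\theta$. Then $\rho^2$ changes by*
$$\frac{g\varepsilon^2+2p\varepsilon-p^2}{1+g},\tag{2}$$
*and the sum of $g/(1+g)$ over all observations is at most $\log\det\Lambda_n$.*

*Proof.* We have $\rho_0=\|\theta\|$, and the prediction bound is Cauchy–Schwarz. For (1), use $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, and $\min\{1,a\}\le2\log(1+a)$. For (2), write $\rho^2=\|\sum x\varepsilon-\theta\|^2_{\Lambda^{-1}}$ and apply the Sherman–Morrison formula. Finally, $g/(1+g)\le\log(1+g)$, which is the increase in $\log\det\Lambda$. ∎

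Whether a position is examined depends only on earlier positions. Hence $\varepsilon$ is conditionally centered, with conditional variance at most $\omega w(e)$.

## C Proofs of Theorem 2 and Proposition 4

Let $\ell=\log(1+nK)\ge1/2$.

**Proof of Theorem 2.** Here $\log\det\Lambda_n\le d\ell$. Let $G(e)$ be the sum of $g/(1+g)$ over the observations of $e$. Before the $i$-th of them, $\Lambda\succeq i\,\phi(e)\phi(e)^\top$, so $g/(1+g)\le1/(i+1)$. Thus $G(e)\le\ell$ for each $e$, while $\sum_eG(e)\le d\ell$.

Items outside $A^*$ have mean at most $W/K$, so (2) yields
$$\mathbb E\rho_t^2\le1+\mathbb E\sum_ew(e)G(e)\le1+W\ell+\frac{Wd\ell}{K}\le2(1+W)\ell\,\frac{d+K}{K}.$$
Since $\rho_tb_t\le\gamma b_t^2+\rho_t^2/(4\gamma)$, the shifted index $U=\hat w_t+\gamma b_t^2-\rho_t^2/(4\gamma)$ satisfies
$$w-\rho_t^2/(2\gamma)\le U\le w+2\gamma b_t^2.$$
The shift does not change the ranking. Lemma 1, (1) and $\gamma\ge1$ give
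$$R(n)\le\frac{6n(d+K)\ell}{\gamma}+4\gamma d\ell=10\ell\sqrt{nd(d+K)}.\qquad∎$$

**Proof of Proposition 4.** Now $\omega\le K$, so $\log\det\Lambda_n\le2d\ell$. Put $\alpha=8\sqrt{d\ell}$, and stop the one-at-a-time process when $\rho$ first exceeds $\alpha/2$.

Before stopping, $U_t\ge w+\alpha b_t/2$, so $\omega w\le1$ and $\omega b_t\le2/\alpha$. As $g\le\omega b_t^2$ and $|p|\le\rho\sqrt g$, we get $g\varepsilon^2\le1$ and $|p\varepsilon|\le1$. Therefore $J=(g\varepsilon^2+2p\varepsilon)/(1+g)$ satisfies, conditionally on the past,
$$|J|\le3,\qquad \mathbb EJ\le\frac g{1+g},\qquad \mathbb EJ^2\le\frac{2g+8p^2}{1+g}.$$
By (2) and $e^a\le1+a+a^2$ for $|a|\le1$, the stopped process $\exp(\rho^2/8-\frac14\sum g/(1+g))$ is a supermartingale. By Ville's inequality, with probability at least $1-1/n$ it always satisfies
$$\rho^2\le1+4d\ell+8\log n<\alpha^2/4.$$
In that case it never stops.

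When $\rho_t\le\alpha/2$, we have $w\le U_t\le w+\delta$ with $\delta=2\alpha b_t$. Set $h=4\alpha^2\omega b_t^2$. Then $\delta^2=h/\omega\le h(w+1/K+\delta)$, so for every $a\in(0,1]$,
$$\delta\le h+\sqrt{h(w+1/K)}\le2h/a+a(w+1/K).$$
A round has at most one click, so $\mathbb E\sum_{e\in O_t}(w(e)+1/K)\le2$. Lemma 1 and (1) now give
$$R(n)\le1+2an+32\alpha^2d\ell/a.$$
Take $a=d\ell/\sqrt n$ if this is at most $1$. Otherwise use $R(n)\le n$. ∎

## D Proof of Theorem 3, and of Theorem 1 for $\lambda\ge1$

In both settings the policy is monotone for its estimator, $\lambda\ge1$, and all weights are at most $\min\{\lambda,K\}$. Inequalities involving powers of $n$ use $n\ge K^C$ with $C$ large.

Let $m=d-2$ and $\Delta=\frac17\sqrt{m/(nK)}$. Take an orthonormal basis $\mathbf e_0,\mathbf e_*,\mathbf e_1,\dots,\mathbf e_m$, and let $\theta=(\mathbf e_0+\mathbf e_*)/2$. The items are:

- one *source*, with feature $\mathbf e_0$ and mean $1/2$;
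- for each $j\in[m]$, $K$ *decoys* with feature $\mathbf e_j$ and mean $0$;
- $K$ *targets*, with feature $\phi^*=\Delta(4\mathbf e_*-2\mathbf e_0)$ and mean $\Delta$.

Decoys always have prediction $0$. The least observed decoy type has squared width at least
$$\frac1{\lambda(1+nK/m)}>\frac{20\Delta^2}{\lambda},$$
and the right side bounds the squared width of a target. So a target with a negative prediction is dominated by $K$ items and cannot be listed.

Let $t_0=\lceil n^{2/3}\rceil$. A listed source is clicked with probability at least $1/3$. By Markov's and Doob's inequalities, with probability at least $1/2$ both of the following hold:

- the targets receive at most $n^{1/4}$ clicks by time $t_0$;
- at every time $t\le n$, the source's click count is at least a third of its number of listings, minus $n^{3/5}$.

Suppose these hold and $\mathbf R\le\Delta nK/10$. Omitting the source costs at least $1/4$ per round. It therefore has at least $t/4$ clicks at every time $t\ge t_0$.

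We show by induction on $t\ge t_0$ that $A_{t+1}$ contains no target. By the induction hypothesis, the targets have at most $n^{1/4}$ clicks up to time $t$.

Every source weight so far is at least $n^{-1/8}/3$. This is trivial in the unweighted case. For `CascadeWOFUL`, it holds because the source has $b^H\le1$ and $\hat w^H\le1+n^{1/4}\|\phi^*\|\le2$.

Let $X_0$ and $X_*$ be the total weights of source clicks and target clicks. Let $\Lambda'$ be the diagonal matrix obtained by deleting the target terms from $\Lambda_t$. By Sherman–Morrison, a target's prediction has the sign of
$$\phi^{*\top}\Lambda'^{-1}(X_0\mathbf e_0+X_*\phi^*)\le-\frac{2\Delta X_0}{\lambda+Kt}+\frac{20\Delta^2X_*}{\lambda}\le\frac\Delta\lambda\Big(20\Delta Kn^{1/4}-\frac{n^{-1/8}}{12K}\Big)<0.$$
This completes the induction.

A list without targets costs at least $\frac12(1-(1-\Delta)^{K-1})\ge K\Delta/4$. So $\mathbf R\ge(n-t_0)K\Delta/4$, a contradiction. Hence $\mathbf R>\Delta nK/10$ with probability at least $1/2$, and $R(n)\ge\sqrt{mnK}/140$. ∎

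## E Proof of Theorem 1 for $\lambda<1$

We first fix a small absolute constant $\eta>0$, and then take $C$ large in terms of $\eta$. Constants in $O(\cdot)$ do not depend on $\eta$, and for vectors the notation refers to the norm. The notation $O_K(\cdot)$ also hides a fixed power of $K$.

Replacing $(\phi,\theta,\lambda)$ by $(\phi/2,2\theta,\lambda/4)$ preserves means, predictions and widths. It therefore suffices to treat $\lambda\le4$ with an instance satisfying $\|\phi\|\le2$ and $\|\theta\|\le1/2$.

### E.1 The instance

Set $m=\lfloor d/4\rfloor$, $r=\lceil\eta^{-3}\log_2m\rceil\le m$ and $q=\eta/r$. We work in $\mathbb R^r\times\mathbb R^m$ and leave the other coordinates unused. Define
$$\sigma_t=\frac{\eta^{5/2}}{\sqrt{Kt}},\qquad \kappa=\sigma_{n/m},\qquad \Delta=\eta^2\kappa,\qquad s_k=1+\frac{\eta k}m.$$
Let $V$ be an $\eta$-net of the unit sphere of $\mathbf 1^\perp\subset\mathbb R^r$ with $|V|\le(3/\eta)^r$. The items are as follows.

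| Type | Copies | Vector $\psi$ | Mean $w$ |
|---|---|---|---|
| source $i\in[r]$ | $1$ | $(\mathbf e_i,0)$ | $q$ |
| anchor $j\in[m]$ | $1$ | $(0,\mathbf e_j)$ | $n^{-1/4}$ |
| decoy $(v,j,k)\in V\times[m]\times\{0,\dots,m\}$ | $K$ | $\big(\eta^2v/\sqrt K,\ s_k\sqrt{\eta m/K}\,\mathbf e_j\big)$ | $\kappa m-\kappa k^2/m$ |
| target | $K$ | $\big(0,\frac12\sqrt{\eta/K}\,\mathbf 1\big)$ | $\kappa m+\Delta$ |

Let $\theta=(q\mathbf 1,0)$. Sources have $\phi=\psi$. Every other item has $\psi\perp\theta$, and we give it the feature $\phi=\psi+w\theta/\|\theta\|^2$. The means are then as listed, $\|\phi-\psi\|=O_K(n^{-1/4})$, the norm constraints hold, and $L\le K^C$. We call $j$ the *group* of decoy $(v,j,k)$.

**Claim 1.** *The regret of a list is at least $\frac12\sum(\Delta+\kappa k^2/m)$, summed over its decoys. It is at least $n^{-1/4}/4$ if the list omits a source or an anchor.*

*Proof.* An optimal list consists of all sources, all anchors and $K-r-m\ge K/2$ targets. Every list has total mean at most $2\eta$. Transform the given list into the optimal one by swapping one item at a time. Each swap raises $f$ by at least $1-2\eta\ge1/2$ times the nonnegative difference of means. Both statements follow, since $q\ge n^{-1/4}\ge2(\kappa m+\Delta)$. ∎

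### E.2 The good event

Let $B_t\in\mathbb R^r$ be the sum of $(y-q)\mathbf e_i$ over all source observations in the first $t$ rounds, and let $T_t$ be the number of these observations. For a decoy $o=(v_o,j_o,k_o)$ listed in round $\tau_o+1\le t$, put
$$Z_o(t)=\max_{\tau_o\le t'\le t}\frac{|\langle v_o,B_{t'}-B_{\tau_o}\rangle|}{\sqrt{\eta t}}.$$
Let $t_0=n/m^2$.

**Lemma 3.** *With probability at least $1/2$, the following hold at all times $t\in[t_0,n]$.*

1. *There have been at most $3\eta t$ clicks.*
2. *The sum of $(y-w)\phi$ over non-source observations has norm at most $n^{2/5}$.*
3. *$\big|\|B_t\|^2-q(1-q)T_t\big|\le\eta^2t$ and $\langle B_t,\mathbf 1\rangle^2/r\le\eta^3t$.*
4. *$\sum_oZ_o(t)\le\eta Kt$, where the sum is over all decoy listings in the first $t$ rounds.*

*Proof.* The conditional click probability is at most $2\eta$. By Doob's inequality, part 1 fails with probability at most $n/(\eta t_0)^2$. The martingale in part 2 has second moment at most $4Kn^{3/4}$, so part 2 fails with probability at most $4Kn^{-1/20}$.

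For the other parts, cover $[t_0,n]$ by $O(\log m)$ intervals $[T/2,T]$ with $t_0\le T\le n$. The coordinates of $B_{t+1}-B_t$ are conditionally centered and uncorrelated, with variances at most $q$. Hence $\mathbb E\|B_t\|^2\le\eta t$ and $\mathbb E\langle B_T,\mathbf 1\rangle^2/r\le qT$.

The process $\|B_t\|^2-q(1-q)T_t$ is a martingale. Its increment is $2\langle B_t,B_{t+1}-B_t\rangle$ plus a term bounded by $2$. So its second moment at $T$ is at most $8q\eta T^2+8T=O(\eta^2T^2/r)$.

Each $v_o$ is chosen before round $\tau_o+1$, so Doob's inequality gives $\|Z_o(T)\|_{L^2}\le2/\sqrt r$. Treating slots without decoys as zero, Minkowski's inequality gives $\|\sum_oZ_o(T)\|_{L^2}\le2KT/\sqrt r$. Also, $Z_o(t)\le\sqrt2Z_o(T)$ on the interval.

By Doob's and Markov's inequalities, parts 3 and 4 fail on a given interval with probability $O(1/(\eta^2r))$. By the choice of $r$, the total over all intervals is $O(\eta)$. ∎

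For the rest of the proof, assume that this event holds and that
$$\mathbf R\le\eta^3\kappa nK.\tag{3}$$
We will reach a contradiction. This implies $R(n)\ge\frac12\eta^3\kappa nK=\frac12\eta^{11/2}\sqrt{mnK}$, which proves the theorem.

### E.3 Predictions and widths

Fix a time $t\in[t_0,n]$. By Claim 1 and (3), only $O_K(n^{3/4})\le\eta t$ lists omit a source or an anchor. A round without a click reveals the whole list. So each source and each anchor has been observed between $(1-4\eta)t$ and $t$ times.

Let $D_j$ count the observations of anchor $j$, and let $N$ count those of the targets. Write $\sum_{o\in j}$ for a sum over the decoy observations of group $j$, and write $s_o=s_{k_o}$. Define
$$Q_j=\sum_{o\in j}s_o^2,\qquad H_j=\frac{KD_j}{\eta m}+Q_j,\qquad \bar H=\frac{Kt}{\eta m},\qquad \beta=\frac1{4m}\sum_j\frac1{H_j}.$$
We display the time argument when needed. Using Jensen's inequality for the lower bound on $\beta$, we have
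$$H_j\ge(1-4\eta)\bar H,\qquad \sum_jQ_j\le2Kt=2\eta m\bar H,\qquad \beta=\frac{1+O(\eta)}{4\bar H}.\tag{4}$$

**Lemma 4.** *There is a vector $u=u_t$ with the following properties, where $Y_j=\sum_{o\in j}s_o\langle v_o,u\rangle$.*

1. *$u=\sigma_t\big(B_t/\sqrt{\eta t}+O(\eta)\big)$. Both $\|u\|$ and $\max_{v\in V}\langle v,u\rangle$ equal $(1+O(\eta))\sigma_t$.*
2. *Decoy $(v,j,k)$ has*
$$\hat w_t=w+\langle v,u\rangle-\frac{Y_j}{H_j}+O(\eta\sigma_t),\qquad b_t^2=s_k^2g_j+O\Big(\frac{\eta^3}{m\bar H}\Big),$$
*where $g_j=(1+O(\eta))/H_j$ does not depend on $v$ or $k$.*
3. *A target has $b_t^2\le1/(3\bar H)$ and $\hat w_t=w+\xi+O(\eta\sigma_t)$, where*
$$\xi=-\frac{\sum_jY_j/H_j}{2\sqrt m\,(1+N\beta)},\qquad |\xi|=O\Big(\frac{\eta\sqrt m\,\|u\|}{1+N/\bar H}\Big).\tag{5}$$

*Proof.* Let $\Gamma=\sum\psi\psi^\top$, summed over all observations, and let $z=(x,y)=\Gamma^{-1}(B_t,0)$. The sources and anchors ensure $\Gamma\succeq(1-4\eta)tI$.

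*Reduction to $\Gamma$.* We have $\|\Lambda_t-\Gamma\|=O_K(n^{3/4})$, and hence $\|\Lambda_t^{-1}-\Gamma^{-1}\|=O_K(n^{-5/4})$. Moreover, $\Lambda_t(\hat\theta_t-\theta)$ equals $(B_t,0)-\lambda\theta$ plus the sum in Lemma 3(2), and $\|B_t\|=O(\sqrt n)$. So every item has
$$\hat w_t=w+\langle\psi,z\rangle+O_K(n^{-3/5}),\qquad b_t^2=\psi^\top\Gamma^{-1}\psi+O_K(n^{-5/4}).$$
These errors are smaller than those allowed in the lemma.

*Source coordinates.* Let $S=\Gamma_{xx}-\Gamma_{xy}\Gamma_{yy}^{-1}\Gamma_{yx}$. Then
$$(1-4\eta)tI\preceq S\preceq\Gamma_{xx}\preceq(1+\eta^4)tI,\qquad x=S^{-1}B_t.$$
Put $u=\eta^2x/\sqrt K$. By Lemma 3(3), the vector $B_t/\sqrt{\eta t}$ has norm $1+O(\eta)$ and lies within $\eta$ of $\mathbf 1^\perp$. This proves part 1.

*Anchor coordinates.* Put $\zeta_j=\sqrt{\eta m/K}\,y_j$ and $\xi=\sum_j\zeta_j/(2\sqrt m)$. Then $\langle\psi,z\rangle$ equals $\langle v,u\rangle+s_k\zeta_j$ for a decoy, and $\xi$ for a target. The equations $\Gamma_{yx}x+\Gamma_{yy}y=0$ read
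$$H_j\zeta_j+Y_j+\frac{N\xi}{2\sqrt m}=0.$$
Dividing by $H_j$ and summing gives the formula in (5). The bound in (5) follows from $|Y_j|\le Q_j\|u\|$ and (4). Substituting it back,
$$\zeta_j=-Y_j/H_j+O(\eta\|u\|),\qquad |Y_j|/H_j\le\|u\|.\tag{6}$$
As $s_k=1+O(\eta)$, the claims about predictions follow.

*Widths.* Block inversion gives
$$\psi^\top\Gamma^{-1}\psi=\psi_y^\top\Gamma_{yy}^{-1}\psi_y+\|a\|_{S^{-1}}^2,\qquad a=\psi_x-\Gamma_{xy}\Gamma_{yy}^{-1}\psi_y.$$
The derivation of (6) is valid for an arbitrary $x$ with $y=-\Gamma_{yy}^{-1}\Gamma_{yx}x$. For a decoy, it shows that $|\langle a,x\rangle|=|\langle v,u\rangle+s_k\zeta_j|=O(\eta^2\|x\|/\sqrt K)$ for all $x$. Therefore
$$\|a\|_{S^{-1}}^2=O\big(\eta^4/(Kt)\big)=O\big(\eta^3/(m\bar H)\big).$$
Next, $\Gamma_{yy}=\frac{\eta m}K\big(\operatorname{diag}(H_j)+\frac N{4m}\mathbf 1\mathbf 1^\top\big)$. By Sherman–Morrison and (4), a decoy has $\psi_y^\top\Gamma_{yy}^{-1}\psi_y=s_k^2g_j$ with
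$$g_j=\frac1{H_j}-\frac{N}{4mH_j^2(1+N\beta)}=\frac{1+O(1/m)}{H_j}.$$
Finally, a target has $\psi^\top\Gamma^{-1}\psi\le\|\psi\|^2/((1-4\eta)t)=1/(4(1-4\eta)\bar H)$. ∎

### E.4 Consequences of monotonicity

Call group $j$ *crowded* at time $t$ if $H_j\ge2\bar H$.

**Lemma 5.** *Let $t_0\le t<n$.*

**(a)** *If $A_{t+1}$ contains a target, then $\Delta+\xi\ge\sigma_t/2$.*

**(b)** *If $A_{t+1}$ contains decoy $(v,j,k)$ and $j$ is crowded, then*
$$\langle v,u\rangle-Y_j/H_j\ge(1-O(\eta))\sigma_t.$$
*In particular, $\langle v,u\rangle\ge-O(\eta\sigma_t)$ and $Y_j\le O(\eta\sigma_t)H_j$.*

**(c)** *If $A_{t+1}$ contains decoy $(v,j,k)$, where $j$ is not crowded, $k<m$ and $\kappa(2k+1)/m\le\sigma_t/4$, then $\langle v,u\rangle\ge\sigma_t/2$.*

*Proof.* Each decoy has $K$ copies, so an item dominated by a decoy cannot be listed.

Let $v^\circ\in V$ maximize $\langle v,u\rangle$, and let $j^\circ$ minimize $Q_j$. By (4), $Q_{j^\circ}\le2\eta\bar H$. So by Lemma 4, decoy $(v^\circ,j^\circ,k)$ has
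$$\hat w_t=w+(1+O(\eta))\sigma_t,\qquad b_t^2=(1+O(\eta))/\bar H.$$
It is strictly wider than every target and every decoy in a crowded group. Comparing predictions gives (a), using $k=0$, and the first inequality of (b), using the same $k$. The rest of (b) follows because $\langle v,u\rangle$ and $|Y_j|/H_j$ are both at most $\|u\|$.

For (c), compare with $(v^\circ,j,k+1)$. Its squared width is larger by at least
$$2\eta g_j/m-O\big(\eta^3/(m\bar H)\big)>0.$$
If $\langle v,u\rangle<\sigma_t/2$, its prediction is also larger, by at least $(\frac14-O(\eta))\sigma_t$. It would then dominate $(v,j,k)$. ∎

### E.5 The forced bias

**Lemma 6.** *If $n/m\le t\le n$ and $N(t)\le\eta Kt$, then $\sum_jY_j(t)/H_j(t)\ge\eta m\sigma_t/100$.*

*Proof.* Consider the decoy observations in the first $t$ rounds. Call $o$ *exceptional* if $\tau_o<\eta t$ or $k_o\ge\eta\sqrt{mn/t}$. By Claim 1, each observation of the second kind costs at least $\kappa\eta^2n/(2t)$. So by (3), there are $O(\eta Kt)$ exceptional observations.

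For any other observation, $\tau_o\ge t_0$ and $k_o<m$. Since $\sigma_t=\kappa\sqrt{n/(mt)}$, we also have
$$\kappa(2k_o+1)/m\le(2\eta+m^{-1/2})\sigma_t\le\sigma_{\tau_o}/4.$$
Define its *alignment* $a_o=\langle v_o,u_{\tau_o}\rangle/\sigma_{\tau_o}$. By Lemma 5, $a_o\ge-O(\eta)$ always, and $a_o\ge1/2$ if its group is not crowded at time $\tau_o$.

Let $t'\in[t/2,t]$ with $t'>\tau_o$. Applying Lemma 4(1) at times $\tau_o$ and $t'$ gives
$$\frac{s_o\langle v_o,u_{t'}\rangle}{\sigma_t}=\frac{\sqrt{t\tau_o}}{t'}\,a_o+O(\eta+Z_o(t)).\tag{7}$$
For every observation, exceptional or not, the left side is at least $-2$.

*Step 1: the $Y_j$ are almost nonnegative.* Sum these bounds within each group and use Lemma 3(4). This gives numbers $E_j\ge0$, not depending on $t'$, such that
$$Y_j(t')\ge-\sigma_tE_j\quad\text{for all }t'\in[t/2,t],\qquad \sum_jE_j=O(\eta Kt).\tag{8}$$

*Step 2: almost all late observations are aligned.* Call $o$ *late* if $\tau_o\ge t/2$. Suppose $o$ is late, is not exceptional, and has $a_o<1/2$. Then its group $j$ is crowded at time $\tau_o$, and Lemma 5(b) gives $-Y_j(\tau_o)/H_j(\tau_o)\ge\sigma_t/3$. By (8), $H_j(\tau_o)\le3E_j$.

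Now $H_j$ is at least the number of decoy observations in group $j$, and a round adds at most $K$ of them. So group $j$ has at most $3E_j+K$ such observations $o$. In total there are $O(\eta Kt)$.

For every other late observation that is not exceptional, the main term in (7) is at least $1/3$. Let $G_j(t')$ count the late observations of group $j$ in the first $t'$ rounds. We obtain numbers $E_j'\ge0$ with
$$Y_j(t')\ge\sigma_t\big(G_j(t')/3-E_j'\big)\quad\text{for all }t'\in[t/2,t],\qquad \sum_jE_j'=O(\eta Kt).\tag{9}$$

*Step 3: late observations are spread over many groups.* Call $j$ *large* if $Q_j(t)\ge3\bar H(t)$. Suppose $j$ is large and $G_j(t)>0$. Let $\tau+1\le t$ be the last round in which one of its decoys is observed.

Then $\tau\ge t/2$ and $Q_j(\tau)\ge Q_j(t)-2K\ge2\bar H(t)$, so $j$ is crowded at time $\tau$. Also $H_j(\tau)\le2Q_j(t)$. Combining Lemma 5(b) with (9) at $t'=\tau$,
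$$G_j(t)\le K+3E_j'+O(\eta)Q_j(t).$$
Summing, the large groups contain only $O(\eta Kt)$ late observations.

On the other hand, each round without a click yields at least $K/2$ observations of decoys or targets. By Lemma 3(1) and $N(t)\le\eta Kt$, we have $\sum_jG_j(t)\ge Kt/5$. Groups that are not large have $H_j(t)\le4\bar H(t)$. So (4) and (9) give
$$\sum_j\frac{Y_j(t)}{H_j(t)}\ge\sigma_t\Big(\frac1{60}-O(\eta)\Big)\frac{Kt}{\bar H(t)}\ge\frac{\eta m\sigma_t}{100}.\qquad∎$$

### E.6 Completing the proof

Let $\bar N=Kn/(\eta m^{3/2})$. We claim that $N(t)\le2\bar N$ for all $t\le n$. A round adds at most $K\le\bar N$ observations. So it suffices to show that $A_{t+1}$ contains no target whenever $\bar N\le N(t)\le2\bar N$.

At such a time, $t\ge\bar N/K\ge t_0$. Put $\chi=mt/n\le m$, so that
$$\sigma_t=\kappa/\sqrt\chi,\qquad \bar N/\bar H=\sqrt m/\chi.$$

If $\chi\le1$, then (5) gives $|\xi|=O(\eta\sigma_t)$, and $\Delta\le\eta^2\sigma_t$.

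If $\chi>1$, then $N(t)\le2Kt/(\eta\sqrt m)\le\eta Kt$, so Lemma 6 applies. By (4), $N\beta\le\sqrt m/\chi$. Then (5) gives
$$\xi\le-\frac{\eta\sqrt m\,\sigma_t}{200(1+\sqrt m/\chi)}=-\frac{\eta\kappa}{200\big(\sqrt{\chi/m}+1/\sqrt\chi\big)}\le-\frac{\eta\kappa}{400}<-\Delta.$$

In both cases $\Delta+\xi<\sigma_t/2$, and Lemma 5(a) proves the claim.

By Lemma 3(1), decoys are therefore observed at least $(1-3\eta)nK/2-2\bar N\ge nK/3$ times. Claim 1 gives
$$\mathbf R\ge\Delta nK/6=\eta^2\kappa nK/6,$$
which contradicts (3). Together with Appendix D, this proves Theorem 1. ∎
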